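# Joint versus Marginal Nonanticipative Rate Distortion Functions: Sharp Transfer Entropy Bounds for a Gaussian Process with Square-Error Fidelity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint nonanticipative rate distortion function (NRDF) of two processes with individual fidelity criteria can be smaller than the NRDF of the first process alone. The largest possible saving is determined when the first process is nondegenerate Gaussian with square-error fidelity. Let $\tau$ be the transfer entropy from the second process to the first, per scalar sample of the first. For an arbitrary second process, the saving per scalar sample is at most $\frac12\log(1+\sqrt{1-e^{-2\tau}})$, and Gray's inequality between joint, marginal and conditional rates holds with the same correction. For a jointly Gaussian tuple, the saving is at most an explicit smaller function, asymptotic to $\pi^{-2}\tau\log^2(1/\tau)$ as $\tau\to0$. The bounds hold for every horizon and dimension, and both are sharp in the worst case over sources at every $\tau\in(0,\infty)$. The second is approached by stationary Gaussian Markov tuples.

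## I. Introduction

The nonanticipative rate distortion function (NRDF) of Gorbunov and Pinsker [1] is the least mutual information between a process and a reproduction that meets a fidelity criterion without using the future of the process. It is a basic converse bound for causal and zero-delay coding and for control over finite-rate channels [2], [3], [4]. Charalambous and Stylianou [5] introduced the joint NRDF of a tuple $(X_1^n,X_2^n)$ in which each process has its own fidelity criterion, and characterized it for Gaussian Markov tuples.

Shannon's joint rate distortion function (RDF) is never smaller than a marginal RDF. Indeed, by Gray's inequality [6], it is at least the RDF of $X_1^n$ plus the conditional RDF of $X_2^n$ given $X_1^n$. The joint NRDF need not have either property. Its causality condition refers to the past of the whole tuple, and the past of $X_2^n$ may contain information about the future of $X_1^n$.

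This paper asks how far the joint NRDF can fall below the marginal NRDF when the amount of that information is given. The closest earlier results are the following.

1) Yang, Zheng, He and Zhang [7] showed that encoding an additional frame can reduce the total rate in causal video coding. The qualitative phenomenon is therefore theirs. Ma and Ishwar [8] showed that a finite look-ahead recovers the noncausal rate of Gaussian Markov sources at small distortions. Cai, Chen and Khisti [9] extended this to more general Markov sources.

2) Under square-error fidelity, the NRDF exceeds Shannon's RDF by at most half a bit per scalar sample; see Zamir, Kochman and Erez [10]. Derpich and Østergaard [2] give bounds that depend on the source spectrum. These results limit the saving, but they do not involve the second process.

3) In stochastic optimization, the value of anticipative information has been computed for logarithmic utility, where it is a relative entropy [11], and bounded by causal transport costs [12].

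We know of no earlier bound on the saving in terms of the information that one process carries about the future of the other. That information is not itself a bound: the saving can exceed it by an arbitrarily large factor, even for stationary Gaussian Markov tuples.

### A. Problem Statement and Main Results

Write $X_i^n=(X_{i,1},\dots,X_{i,n})$, $i=1,2$. Logarithms are natural. Except in Example 1, we assume the following.

**(G)** $X_{1,t}\in\mathbb R^p$, the vector $X_1^n\in\mathbb R^N$, $N=np$, is zero-mean Gaussian with nonsingular covariance, and $d_{1,n}(x_1^n,y_1^n)=\sum_t\|x_{1,t}-y_{1,t}\|^2$.

Neither stationarity nor a Markov property is assumed. The process $X_2^n$ has standard Borel alphabets and a nonnegative measurable distortion $d_{2,n}$. The fidelity criteria are

$$
\tfrac1n\mathbf E\,d_{i,n}(X_i^n,Y_i^n)\le\Delta_i,\qquad i=1,2, \tag{I.1}
$$

with $\Delta_1>0$ and $\Delta_2\ge0$. The causality condition of [5] is

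**(C)** $(Y_1^t,Y_2^t)\leftrightarrow(X_1^t,X_2^t)\leftrightarrow(X_1^n,X_2^n)$ is a Markov chain for each $t$.

The joint NRDF, the marginal NRDF and the conditional RDF are

$$
\begin{aligned}
R_{12}(\Delta_1,\Delta_2)&=\inf I(X_1^n,X_2^n;Y_1^n,Y_2^n),\\
R_1(\Delta_1)&=\inf I(X_1^n;Y_1^n),\\
R_{2|1}(\Delta_2)&=\inf I(X_2^n;Y_2^n|X_1^n).
\end{aligned}
$$

The first infimum is subject to (I.1) and (C). The second is subject to the first criterion and $Y_1^t\leftrightarrow X_1^t\leftrightarrow X_1^n$ for each $t$. The third is subject to the second criterion; all results hold whether or not (C) is also imposed on $Y_2^n$. The *saving* is $R_1(\Delta_1)-R_{12}(\Delta_1,\Delta_2)$.

The transfer entropy [13], or delayed directed information, from a process $Y^n$ to $X_1^n$ is

$$
T(Y\to X_1)=\sum_{t=2}^n I(Y^{t-1};X_{1,t}|X_1^{t-1}). \tag{I.2}
$$

Put $T_n=T(X_2\to X_1)$. It vanishes exactly when $X_2$ does not cause $X_1$ in Granger's sense. Define

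$$
\Phi(\tau)=\tfrac12\log\big(1+\sqrt{1-e^{-2\tau}}\big),\qquad \tau\in[0,\infty]. \tag{I.3}
$$

This function is increasing and concave, and $\Phi(\tau)\sim\sqrt{\tau/2}$ as $\tau\to0$.

The first part of the paper allows an arbitrary second process.

**(R1)** Under (G),

$$
R_{12}(\Delta_1,\Delta_2)\ge R_1(\Delta_1)+R_{2|1}(\Delta_2)-N\Phi(T_n/N). \tag{I.4}
$$

The function $\Phi$ is sharp for a tuple of scalar Gaussian processes. It remains sharp without the conditional term if discrete second processes and large $p$ are allowed (Theorems 1 and 2).

The second part treats jointly Gaussian tuples. It uses the explicit function $\Psi$ of Definition 1, which satisfies $\Psi<\Phi$ on $(0,\infty)$ and $\Psi(\tau)\sim\pi^{-2}\tau\log^2(1/\tau)$ as $\tau\to0$.

**(R2)** If (G) holds and the tuple is jointly Gaussian, the saving is at most $N\Psi(T_n/N)$ (Theorem 3).

**(R3)** For each $\tau\in(0,\infty)$, there are stationary Gaussian Markov tuples with $p=1$ and $T_n/n\to\tau$ whose saving per unit time is arbitrarily close to $\Psi(\tau)$. In these tuples the dimension of $X_{2,t}$ is unrestricted and the second criterion is inactive (Theorem 4).

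## II. Joint and Marginal NRDFs for an Arbitrary Second Process

### A. Notation

Write $X_1^n=L\varepsilon$, where $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ is standard Gaussian, $\varepsilon_t\in\mathbb R^p$, and $L$ is invertible and block lower triangular with $p\times p$ blocks. The coordinates of a vector $Y\in\mathbb R^N$ are $Y[i]$, and coordinate $i$ belongs to time $t(i)=\lceil i/p\rceil$. The Frobenius norm is $\|\cdot\|_F$.

Zero-mean scalar random variables carry the inner product $\langle x,y\rangle=\mathbf E\,xy$, and $\Pi_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$. Let $\mathcal E_t$ be the span of the coordinates of $\varepsilon_t$, and put

$$
\mathcal E=\bigoplus_{s=1}^n\mathcal E_s,\qquad \mathcal G_t=\bigoplus_{s>t}\mathcal E_s .
$$

For a nondegenerate Gaussian vector $\xi$ and a square-integrable estimate $\hat\xi(Y)$, the maximum entropy property gives

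$$
I(\xi;Y)\ge\frac12\log\frac{\det\operatorname{cov}(\xi)}{\det\mathbf E\,(\xi-\hat\xi)(\xi-\hat\xi)^{\mathsf T}}. \tag{II.1}
$$

Equality holds if $(\xi,Y)$ is jointly Gaussian and $\hat\xi$ is the conditional mean.

The following construction is used twice. Let $\{0\}=\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$ be finite-dimensional spaces with $\mathcal E_t\subseteq\mathcal F_t$. Choose an orthonormal basis $\{e_j:t(j)=t\}$ of $\mathcal E_t$ that diagonalizes the form $\|\Pi_{\mathcal F_{t-1}}e\|^2$. Denote its eigenvalues by $\rho_j^2$, with $\rho_j\ge0$, and write

$$
b_j=\sqrt{1-\rho_j^2},\qquad e_j-\Pi_{\mathcal F_{t(j)-1}}e_j=b_j\eta_j, \tag{II.2}
$$

with $\eta_j=0$ if $b_j=0$. The nonzero $\eta_j$ are orthonormal, and

$$
\eta_j\in\mathcal F_{t(j)}\ominus\mathcal F_{t(j)-1},\qquad \langle\eta_j,e_l\rangle=b_j\delta_{jl}\quad\text{if }t(l)\le t(j). \tag{II.3}
$$

### B. Causal Realizations from Anticipative Test Channels

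Both upper bounds on the saving come from one operation: keep the causal linear part of a reproduction and replace the rest by independent noise. The next lemma bounds the cost of doing so. The noise covariance is the one that Derpich, Østergaard and Goodwin [14] showed to be optimal for source-uncorrelated distortion.

**Lemma 1.** *Let $Y=F\varepsilon+Z$, where $F$ is block lower triangular. Let $\mathcal H$ be a finite-dimensional space of zero-mean square-integrable variables containing $\mathcal E$ and every $Z[i]$. Suppose that numbers $z_i\ge0$ and a self-adjoint operator $A\succeq I$ on $\mathcal H$ satisfy*

$$
\|L-F\|_F^2+\sum_i z_i\le n\Delta_1, \tag{II.4}
$$

$$
\langle x,u-Z[i]\rangle^2\le(\|u\|^2+z_i)\langle x,Ax\rangle \tag{II.5}
$$

*for all $x\in\mathcal H$, $u\in\mathcal E$ and $i$. Then*

$$
R_1(\Delta_1)\le I(\varepsilon;Y)+\tfrac12\log\det A .
$$

*Proof.* Put $z=\sum_i z_i$. If $F=0$, then (II.4) gives $R_1(\Delta_1)=0$. If $z=0$, then (II.5) with $u=0$ gives $Z=0$, so $Y$ itself is admissible for $R_1(\Delta_1)$.

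Otherwise take a singular value decomposition $F=O_1\operatorname{diag}(r_i)O_2^{\mathsf T}$. For $\theta>0$ define $\alpha_i>0$ by $\alpha_i(\alpha_i+r_i)=\theta$. The sum $\sum_i\alpha_ir_i$ increases continuously from $0$ to $\infty$ with $\theta$. Choose $\theta$ so that it equals $z$.

Let $V$ be zero-mean Gaussian, independent of $\varepsilon$, with covariance $O_1\operatorname{diag}(\alpha_ir_i)O_1^{\mathsf T}$. The reproduction $F\varepsilon+V$ is causal, and it meets the fidelity criterion by (II.4). Hence

$$
R_1(\Delta_1)\le\frac12\sum_i\log\Big(1+\frac{r_i}{\alpha_i}\Big)=\sum_i\log(\alpha_i+r_i)-\frac N2\log\theta. \tag{II.6}
$$

Put $D=O_1\operatorname{diag}(\alpha_i)O_2^{\mathsf T}$ and $W=(F+D)\varepsilon-Y=D\varepsilon-Z$. Apply (II.5) with $u=(D\varepsilon)[i]$ and $x=A^{-1}W[i]$, and sum over $i$:

$$
\sum_i\|A^{-1/2}W[i]\|^2\le\|D\|_F^2+z=N\theta .
$$

The Gram determinant of the $N$ vectors $A^{-1/2}W[i]$ is therefore at most $\theta^N$. All eigenvalues of $A$ are at least one, so $A^{1/2}$ multiplies $N$-dimensional volumes by at most $(\det A)^{1/2}$. Thus $\det\mathbf E\,WW^{\mathsf T}\le\theta^N\det A$.

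Now (II.1), with $\xi=(F+D)\varepsilon$ and $\hat\xi=Y$, gives

$$
I(\varepsilon;Y)\ge\sum_i\log(\alpha_i+r_i)-\frac N2\log\theta-\frac12\log\det A .
$$

Comparison with (II.6) completes the proof. ∎

### C. Gray's Inequality for the Joint NRDF

Part (a) of the next theorem compares the NRDF with an arbitrary test channel, causal or not. Part (b) applies it to the tuple.

**Theorem 1.** *Assume (G).*

*(a) Every $Y^n$ with $\mathbf E\|X_1^n-Y^n\|^2\le n\Delta_1$ satisfies*

$$
R_1(\Delta_1)\le I(X_1^n;Y^n)+N\Phi\big(T(Y\to X_1)/N\big).
$$

*(b) Inequality (I.4) holds for every second process and every second fidelity criterion.*

*Proof.* (a) Centering $Y=Y^n$ changes no information quantity and does not increase the distortion. Let $\mathcal F_t$ be the span of the coordinates of $(\varepsilon^t,Y^t)$, put $\mathcal H=\mathcal F_n$, and use (II.2).

Define $(F\varepsilon)[i]$ as the projection of $Y[i]$ onto $\mathcal E_1\oplus\dots\oplus\mathcal E_{t(i)}$. Put $Z=Y-F\varepsilon$ and $z_i=\|Z[i]\|^2$. Orthogonality gives (II.4).

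The quadratic form $\langle x,e_j\rangle^2-\langle x,\eta_j\rangle^2$ has largest eigenvalue $\rho_j$ and no other positive eigenvalue. It is therefore at most $\rho_j\langle x,v_j\rangle^2$ for some unit vector $v_j$. Define $A$ by

$$
\langle x,Ax\rangle=\|x\|^2+\sum_j\rho_j\langle x,v_j\rangle^2 .
$$

By (II.3) and Bessel's inequality, for every $t$,

$$
\|\Pi_{\mathcal F_t}x\|^2+\|\Pi_{\mathcal G_t}x\|^2\le\|x\|^2+\sum_{t(j)>t}\big(\langle x,e_j\rangle^2-\langle x,\eta_j\rangle^2\big)\le\langle x,Ax\rangle. \tag{II.7}
$$

Fix $i$ and $u\in\mathcal E$. Put $t=t(i)$, $u''=\Pi_{\mathcal G_t}u$ and $u'=u-u''$. Then $u'-Z[i]\in\mathcal F_t$. Since $Z[i]\perp u'$,

$$
\|u'-Z[i]\|^2+\|u''\|^2=\|u\|^2+z_i .
$$

The Cauchy–Schwarz inequality and (II.7) now give (II.5).

By Sylvester's identity and Hadamard's inequality,

$$
\det A=\det\big(\delta_{jl}+\sqrt{\rho_j\rho_l}\,\langle v_j,v_l\rangle\big)_{j,l}\le\prod_j(1+\rho_j).
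$$

Put $\tau_j=-\log b_j$, so that $\frac12\log(1+\rho_j)=\Phi(\tau_j)$. By (II.1),

$$
T(Y\to X_1)=\sum_t I(\varepsilon_t;\varepsilon^{t-1},Y^{t-1})\ge\sum_j\tau_j. \tag{II.8}
$$

Since $\Phi$ is concave and increasing, $\frac12\log\det A\le N\Phi(T(Y\to X_1)/N)$. Lemma 1 proves (a).

(b) Let $(Y_1^n,Y_2^n)$ satisfy (I.1) and (C). By (C), $I(Y_1^{t-1};X_{1,t}|X_1^{t-1},X_2^{t-1})=0$, so $T(Y_1\to X_1)\le T_n$. By the chain rule,

$$
I(X_1^n,X_2^n;Y_1^n,Y_2^n)\ge I(X_1^n;Y_1^n)+I(X_2^n;Y_2^n|X_1^n).
$$

Apply (a) to the first term and take the infimum. ∎

**Remark 1.** If a constant $Y_2^n$ meets the second criterion, then $R_{12}(\Delta_1,\Delta_2)\le R_1(\Delta_1)$. The saving then lies in $[0,N\Phi(T_n/N)]$, and it vanishes when $T_n=0$. The half-bit bound corresponds to $T_n=\infty$.

Next we show that $\Phi$ cannot be improved. In all the constructions, $d_{2,n}$ is the square error.

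**Theorem 2.** *Let $\tau\in(0,\infty)$ and $\kappa>0$.*

*(a) There are $\Delta_1,\Delta_2>0$ and an unstable, jointly Gaussian Markov tuple of scalar processes satisfying (G), with $T_n=(n-1)\tau$, such that*

$$
\liminf_{n\to\infty}\frac1n\big[R_1(\Delta_1)+R_{2|1}(\Delta_2)-R_{12}(\Delta_1,\Delta_2)\big]\ge\Phi(\tau)-\kappa. \tag{II.9}
$$

*(b) There are $n$, $p$, $\Delta_1$ and a tuple satisfying (G), with $X_2^n$ discrete and $T_n\le N\tau$, such that*

$$
R_{12}(\Delta_1,0)\le R_1(\Delta_1)-N\big(\Phi(\tau)-\kappa\big).
$$

In (b) the second process is reproduced without error.

*Proof.* (a) Put $b=e^{-\tau}$ and $\rho=\sqrt{1-b^2}$. Let all $\varepsilon_t,\nu_t$ be independent standard Gaussian scalars. For $a>1$ and $X_{1,0}=0$, define

$$
X_{1,t}=a(X_{1,t-1}+\varepsilon_t),\qquad U_t=\rho\varepsilon_{t+1}+b\nu_t,\qquad X_{2,t}=X_{1,t}+U_t. \tag{II.10}
$$

With $w_{t+1}=b\varepsilon_{t+1}-\rho\nu_t$, we have $\varepsilon_{t+1}=\rho U_t+bw_{t+1}$. The pair $(w_{t+1},U_{t+1})$ is independent of $(X_1^t,X_2^t)$, so the tuple is Markov. Knowledge of $X_2^t$ reduces the prediction error variance of $X_{1,t+1}$ from $a^2$ to $a^2b^2$. Hence $T_n=(n-1)\tau$.

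We bound the marginal NRDF by the standard entropy power argument (see [4]). For use in (b), let $X^n$ consist of $p$ independent copies of $X_1^n$. Take a causal reproduction $Y^n$ of finite rate and distortion at most $pd$. Put $s_0=0$ and $s_t=(2\pi e)^{-1}e^{2h(X_t|Y^t)/p}$, so that $\sum_t s_t\le nd$. The conditional entropy power inequality gives

$$
I(X^n;Y^n)\ge\sum_t\big[h(X_t|Y^{t-1})-h(X_t|Y^t)\big]\ge\frac p2\sum_t\log\frac{a^2(1+s_{t-1})}{s_t}.
$$

Since $\log(1+1/s)$ is convex and decreasing, and $s_n\le nd$,

$$
\frac1pR_1(pd)\ge n\log a+\frac n2\log\Big(1+\frac1d\Big)-\frac12\log(1+nd). \tag{II.11}
$$

Return to $p=1$. Take $Y_{1,t}=Y_{2,t}=Y_t=X_{2,t}+V_t$, where $V$ is independent white Gaussian noise of variance $\delta$. The distortions are $(\Delta_1,\Delta_2)=(1+\delta,\delta)$. For $t\ge2$, the variable $Y_t-aY_{t-1}$ has variance

$$
\sigma_\delta^2=a^2(2-2\rho+\delta)+1+\delta .
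$$

Therefore $h(Y^n)\le\frac n2\log(2\pi e\sigma_\delta^2)+O(1)$ as $n\to\infty$. Also $h(X_2^n|X_1^n)\ge\frac n2\log(2\pi eb^2)$. These estimates give

$$
R_{12}(1+\delta,\delta)\le\frac n2\log\frac{\sigma_\delta^2}{\delta}+O(1),\qquad R_{2|1}(\delta)\ge\frac n2\log\frac{b^2}{\delta}.
$$

The left side of (II.9) is thus at least

$$
\frac12\log\Big[\frac{a^2b^2}{\sigma_\delta^2}\Big(1+\frac1{1+\delta}\Big)\Big]. \tag{II.12}
$$

As $\delta\to0$ and $a\to\infty$, this tends to $\frac12\log\frac{b^2}{1-\rho}=\Phi(\tau)$.

(b) Let $(X^n,Y^n)$ consist of $p$ independent copies of the tuple (II.10), and put $J_t=I(X^n;Y^t)$, $J_0=0$. For $t<n$ we have $J_t=I(X^{t+1};Y^t)$. Hence

$$
J_t-I(X^t;Y^t)=p\tau\quad(t<n),\qquad \frac{J_n}p\le\frac n2\log\frac{\sigma_0^2}{b^2}+O(1), \tag{II.13}
$$

where $O(1)$ does not depend on $n$ or $p$.

We use the conditional strong functional representation lemma [15, Theorem 1 and (2)]. It states that if $I=I(X;Y|U)<\infty$, then $Y$ can be realized as a function of $(X,U,W)$, with $W$ independent of $(X,U)$ and $H(Y|U,W)\le I+\log_2(I+1)+4$, all in bits. As in [16], we apply it sequentially.

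Realize $Y_t$ as a function of $(X^n,Y^{t-1},W_t)$, where $X^n,W_1,\dots,W_n$ are independent. With $W=W^n$ and $a,n$ fixed,

$$
H(Y^t|W)\le J_t+O(\log p).
$$

Each value $w$ of $W$ defines a function $Y^n(w)$ of $X^n$, and

$$
T(Y(w)\to X)\le\sum_{t<n}\big[H(Y^t(w))-I(X^t;Y^t(w))\big].
$$

Independence gives $I(X^t;Y^t|W)\ge I(X^t;Y^t)$. By (II.13), the average of $T(Y(w)\to X)$ over $w$ is at most $(n-1)p\tau+O(\log p)$.

By Carathéodory's theorem, replace $W$ by an independent variable $W'$ with at most four values, preserving the averages of the distortion, the entropy and the transfer entropy of $Y^n(w)$. Set $X_1^n=X^n$ and $X_2^n=Y^n(W')$. Then $H(X_2^n)\le J_n+O(\log p)$. Adjoining $W'$ to $X_2$ can only increase the transfer entropy, so for large $p$,

$$
T_n\le(n-1)p\tau+O(\log p)\le N\tau .
$$

The choice $Y_1^n=Y_2^n=X_2^n$ satisfies (C) and has distortions $(p,0)$. Thus $R_{12}(p,0)\le J_n+O(\log p)$. Compare this with (II.11) at $d=1$, using (II.13). As $p\to\infty$ and then $n\to\infty$, the resulting lower bound on the saving per scalar sample tends to (II.12) with $\delta=0$. Taking $a$ large completes the proof. ∎

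## III. Joint and Marginal NRDFs of Jointly Gaussian Processes with MSE Distortion

Theorem 2(b) uses a second process that is a quantization of the first. We now show that a jointly Gaussian second process cannot produce the same saving, and we determine the largest saving it can produce.

Integrals in this section are over the unit circle $\zeta=e^{i\omega}$, with respect to $d\omega/2\pi$.

**Definition 1.** For $\tau\in(0,\infty)$, put $b=e^{-\tau}$, $\rho=\sqrt{1-b^2}$ and $P_b(\zeta)=\rho^2/|1-b\zeta|^2$. Let the function $g>0$ and the number $\mu>0$ be the unique solution of

$$
g(1+g)=\mu P_b,\qquad\int g=1. \tag{III.1}
$$

Define

$$
\Psi(\tau)=\frac12\int P_b\log\Big(1+\frac1g\Big), \tag{III.2}
$$

and put $\Psi(0)=0$ and $\Psi(\infty)=\frac12\log2$.

Explicitly, $g=\frac12(\sqrt{1+4\mu P_b}-1)$. This function is real-analytic and even in $\omega$, and it decreases on $[0,\pi]$. The function $\Psi$ is continuous on $(0,\infty)$.

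**Lemma 2.** *Let $m=\rho^2/\operatorname{AGM}(1,\rho)^2$, where AGM is the arithmetic–geometric mean. For $0<\tau<\infty$,*

$$
\frac m4\le\Psi(\tau)\le\frac12\log(1+m)<\Phi(\tau).
$$

*Moreover, $\Psi(\tau)\sim\pi^{-2}\tau\log^2(1/\tau)$ as $\tau\to0$.*

*Proof.* Gauss's integral formula for the AGM gives $\int\sqrt{P_b}=\sqrt m$.

The functional $f\mapsto\int P_b\log(1+1/f)$ is convex, and its derivative at $g$ is the constant $-1/\mu$. Hence $g$ minimizes it among positive $f$ with $\int f=1$. The choice $f=\sqrt{P_b/m}$ and Jensen's inequality give $2\Psi\le\log(1+m)$. Since $\operatorname{AGM}(1,\rho)>\sqrt\rho$, we have $m<\rho$, which gives the strict inequality.

Let $\Lambda$ be an arc centered at $1$, of normalized length $|\Lambda|$. From $\log(1+1/g)\ge1/(1+g)$ and Cauchy–Schwarz,

$$
\Big(\int_\Lambda\sqrt{P_b}\Big)^2\le2(1+|\Lambda|)\Psi(\tau).
$$

The full circle gives $\Psi\ge m/4$.

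As $\tau\to0$, we have $\operatorname{AGM}(1,\rho)\sim\pi/(2\log(1/\rho))$, so $m\sim2\pi^{-2}\tau\log^2(1/\tau)$. The integral of $\sqrt{P_b}$ outside a fixed $\Lambda$ is $O(\rho)=o(\sqrt m)$. Since $|\Lambda|$ is arbitrary, $\Psi\sim m/2$. ∎

**Theorem 3.** *Assume (G), and let $(X_1^n,X_2^n)$ be a finite-dimensional jointly Gaussian vector. Then, for every second fidelity criterion,*

$$
R_{12}(\Delta_1,\Delta_2)\ge R_1(\Delta_1)-N\Psi(T_n/N). \tag{III.3}
$$

*Proof.* The cases $T_n\in\{0,\infty\}$ follow from Theorem 1. Otherwise, put $\tau=T_n/N$ and take $b,g$ from Definition 1. Center all variables. Let $\mathcal F_t$ be the span of the coordinates of $(X_1^t,X_2^t)$, and use (II.2). By the equality case of (II.1),

$$
T_n=\sum_j\tau_j,\qquad\tau_j=-\log b_j .
$$

In particular, all $b_j$ are positive.

*Step 1: reduction of the test channel.* Let $(Y_1^n,Y_2^n)$ satisfy (I.1) and (C). Put $Y=Y_1^n$ and $M[i]=\Pi_{\mathcal F_n}Y[i]$. The space $\mathcal F_n\ominus\mathcal F_t$ is independent of $(X_1^t,X_2^t)$, so (C) implies $M[i]\in\mathcal F_{t(i)}$.

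Let $\Xi$ be a zero-mean Gaussian vector, independent of the tuple, with the covariance of $Y-M$. Replacing $Y$ by $M+\Xi$ preserves the joint second moments with the tuple, and hence the distortion. By (II.1), applied to an orthonormal basis of $\mathcal F_n$, it does not increase the mutual information.

Write $M=(F+K)\varepsilon+M'$, where $F$ is block lower triangular, $K$ is strictly block upper triangular, and $M'$ is independent of $\varepsilon$. Put $Y^*=(F+K)\varepsilon+\Xi$. Then

$$
I(\varepsilon;Y^*)=I(\varepsilon;M+\Xi\,|\,M')\le I(X_1^n,X_2^n;Y_1^n). \tag{III.4}
$$

Define $k_i=(K\varepsilon)[i]$ and $c_i=M[i]-(F\varepsilon)[i]$. They satisfy

$$
c_i\in\mathcal F_{t(i)},\qquad\Pi_{\mathcal E}c_i=k_i\in\mathcal G_{t(i)}. \tag{III.5}
$$

We apply Lemma 1 to $Y^*$, with $Z[i]=k_i+\Xi[i]$ and $z_i=\|c_i\|^2+\|\Xi[i]\|^2$. The space $\mathcal H$ is spanned by $\mathcal E$ and the $\Xi[i]$. Condition (II.4) is the fidelity criterion for $M+\Xi$. It remains to construct $A$.

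*Step 2: a weighted inequality.* Let $J:\mathcal E\to\mathcal F_n$ be the isometry with $Je_j=\eta_j$, and put $S=\Pi_{\mathcal E}J$. By (II.3), $Se_j-b_je_j\in\mathcal G_{t(j)}$. Thus $S$ is a contraction that preserves each $\mathcal G_t$, and its eigenvalues are the $b_j$.

If $v\in\mathcal G_{t(i)}$, then $Jv\perp c_i$. For real $\alpha$, it follows that $\alpha k_i+Sv\in\mathcal G_{t(i)}$ and

$$
\|\alpha k_i+Sv\|^2=\|\Pi_{\mathcal E}(\alpha c_i+Jv)\|^2\le\alpha^2\|c_i\|^2+\|v\|^2 .
$$

Induction on the degree gives

$$
\|G(S)k_i\|^2\le\|c_i\|^2\int|G|^2 \tag{III.6}
$$

for every real polynomial $G$. Passing to the limit extends this to real power series with radius of convergence greater than one. The induction is the one used to prove Littlewood's subordination theorem; Jury [17] has a related inequality in de Branges–Rovnyak spaces.

Let $G$ and $Q$ be the outer functions, positive at $0$, with

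$$
|G|^2=g,\qquad|Q|^2=1+1/g
$$

on the circle. Since $g$ is positive, even and real-analytic, both have real coefficients and are analytic and zero-free on a larger disc. Define

$$
A=I+G(S)^{-1}G(S)^{-\mathsf T}\ \text{ on }\mathcal E,\qquad A=I\ \text{ on }\mathcal H\ominus\mathcal E .
$$

For $x\in\mathcal H$, $x_0=\Pi_{\mathcal E}x$ and $u\in\mathcal E$,

$$
\langle x,u-Z[i]\rangle=\langle x,u-\Xi[i]\rangle-\langle G(S)^{-\mathsf T}x_0,\,G(S)k_i\rangle .
$$

Here $u\perp\Xi[i]$, and $\|G(S)k_i\|\le\|c_i\|$ by (III.1) and (III.6). Cauchy–Schwarz therefore gives (II.5).

*Step 3: the determinant.* The functions $f_1=1/Q$ and $f_2=1/(QG)$ satisfy $|f_1|^2+|f_2|^2=1$ on the circle. By the Sz.-Nagy dilation theorem [18], there is a unitary operator $\hat S$ on a larger space such that each $f_l(S)$ is the compression of $f_l(\hat S)$. Hence

$$
\|f_1(S)^{\mathsf T}x\|^2+\|f_2(S)^{\mathsf T}x\|^2\le\|f_1(\hat S)^*x\|^2+\|f_2(\hat S)^*x\|^2=\|x\|^2 .
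$$

Equivalently, $A\preceq Q(S)Q(S)^{\mathsf T}$ on $\mathcal E$. With $\psi(s)=\log Q(e^{-s})$, we obtain

$$
\tfrac12\log\det A\le\sum_j\log Q(b_j)=\sum_j\psi(\tau_j). \tag{III.7}
$$

*Step 4: concavity.* The function $v(s,\omega)=\log|Q(e^{-s+i\omega})|$ is harmonic. Its derivative $\partial_\omega v=-\operatorname{Im}(\zeta Q'/Q)$ is harmonic in $\zeta=e^{-s+i\omega}$ and vanishes on the real diameter. It is nonnegative on the upper semicircle, because $g$ decreases there. By the maximum principle, it is nonnegative in the upper half-disc. Therefore

$$
\psi''(s)=-\partial_\omega^2v(s,0)\le0 .
$$

Jensen's inequality bounds (III.7) by $N\psi(\tau)$, and the Poisson formula gives $\psi(\tau)=\Psi(\tau)$. Lemma 1 and (III.4) now prove (III.3). ∎

To prove sharpness we use stationary filters. Let $(\varepsilon_t)_{t\in\mathbb Z}$ be standard white Gaussian noise. A *filter* is a function $f(\zeta)=\sum_{l\in\mathbb Z}f_l\zeta^l$ on the circle with real square-summable coefficients. Write $(f\varepsilon)_t=\sum_lf_l\varepsilon_{t-l}$ and $\|f\|^2=\int|f|^2$. Put

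$$
\chi(r)=\begin{cases}r^2/2,&0\le r\le1,\\ \frac12+\log r,&r\ge1.\end{cases}
$$

Part (a) of the next lemma adds a future-dependent term that no causal reproduction can exploit. The device is analogous to the penalties of information relaxation [19].

**Lemma 3.** *(a) Let $X_1=\varphi\varepsilon$, with $\varphi$ a nonzero real polynomial. For every continuous filter $\Gamma$ containing only negative powers of $\zeta$,*

$$
\liminf_{n\to\infty}\frac1nR_1(\Delta_1)\ge\int\chi(|\varphi+\Gamma|)-\frac{\Delta_1+\|\Gamma\|^2}2 .
$$

*(b) Every continuous filter is a limit in measure of real polynomials with no zeros in the closed unit disc.*

*Proof.* (a) Generate an admissible $Y^n$ from $X_1^n$, conditionally independently of the whole sequence $\varepsilon$. By causality, $\mathbf E[Y_t|\varepsilon]$ depends only on $(\varepsilon_s)_{s\le t}$. Hence $(\Gamma\varepsilon)_t\perp X_{1,t}-Y_t$. The process $\tilde X=(\varphi+\Gamma)\varepsilon$ therefore satisfies

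$$
\mathbf E\|\tilde X^n-Y^n\|^2\le n(\Delta_1+\|\Gamma\|^2),\qquad I(\tilde X^n;Y^n)\le I(X_1^n;Y^n).
$$

Let $\lambda_i$ be the eigenvalues of $\operatorname{cov}(\tilde X^n)$. Reverse water-filling at level one gives

$$
I(\tilde X^n;Y^n)+\tfrac12\mathbf E\|\tilde X^n-Y^n\|^2\ge\sum_i\chi(\sqrt{\lambda_i}).
$$

By Szegő's eigenvalue distribution theorem, the right side divided by $n$ tends to $\int\chi(|\varphi+\Gamma|)$.

(b) On the arc $\delta\le\omega\le\pi-\delta$, approximate the filter within $\delta$ by a continuous function with no zeros. Write this function as $e^\ell$ with $\ell$ continuous, and extend $\ell$ to the reflected arc by $\ell(\bar\zeta)=\overline{\ell(\zeta)}$.

The union of the two arcs has empty interior and connected complement. By Mergelyan's theorem [20], every continuous function on such a compact set is a uniform limit of polynomials. Symmetrizing gives real polynomials $s$ that approximate $\ell$. A sufficiently long Taylor polynomial of $e^s$ is real, approximates $e^s$ uniformly on the closed disc, and has no zeros there. Let $\delta\to0$. ∎

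**Theorem 4.** *Let $\tau\in(0,\infty)$ and $\kappa>0$.*

*(a) There are $\Delta_1>0$ and a stationary, jointly Gaussian Markov tuple satisfying (G), with $p=1$ and $T_n/n\to\tau$, such that, for $\Delta_2=\mathbf E\|X_{2,t}\|^2$,*

$$
\liminf_{n\to\infty}\frac1n\big[R_1(\Delta_1)-R_{12}(\Delta_1,\Delta_2)\big]\ge\Psi(\tau)-\kappa. \tag{III.8}
$$

*(b) There are $\Delta_1,\Delta_2>0$ and a stationary, jointly Gaussian tuple of scalar processes satisfying (G), not necessarily Markov, with $T_n/n\to\tau$, for which (II.9) holds.*

*Proof.* (a) *The filters.* Take $b,\rho,g,\mu$ from Definition 1. The map $\beta(\zeta)=(b-\zeta)/(1-b\zeta)$ is an involution of the circle. It satisfies $P_b\circ\beta=1/P_b$ and $\int f\circ\beta=\int fP_b$. Put

$$
\gamma=g\circ\beta,\qquad k(\zeta)=\frac{\rho}{\sqrt\mu\,(\zeta-b)} .
$$

The filter $k$ contains only negative powers. From (III.1) and (III.2),

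$$
|k|^2=\frac{P_b}\mu=\frac1{\gamma(1+\gamma)},\qquad\int\gamma|k|^2=\frac1\mu=\|k\|^2,\qquad\Psi(\tau)=\frac12\int\log\Big(1+\frac1\gamma\Big).
$$

Split $\gamma k=q+\Gamma$, where $q$ contains the nonnegative powers and $\Gamma$ the negative powers. The coefficients decay geometrically, since $\gamma k$ is real-analytic. We have

$$
\|q\|^2+\|\Gamma\|^2+\|k\|^2=\int(\gamma^2+\gamma)|k|^2=1,\qquad|k+q+\Gamma|^2=1+\frac1\gamma. \tag{III.9}
$$

By Lemma 3(b), choose real polynomials $\varphi_m\to k+q$ in measure, with no zeros in the closed disc. Let $q_m$ be the Taylor polynomials of $q$, which converge uniformly.

*The tuple.* Fix $m$, and let $d$ be at least the degrees of $\varphi_m$ and $q_m$. Define

$$
U_t=\rho\sum_{l\ge1}b^{l-1}\varepsilon_{t+l},\qquad X_{1,t}=(\varphi_m\varepsilon)_t,\qquad X_{2,t}=(U_t,\varepsilon_{t-1},\dots,\varepsilon_{t-d}).
$$

Since $\varphi_m(0)\ne0$, the vector $(X_{1,t},X_{2,t})$ is an invertible linear function of $(U_t,\varepsilon_t,\dots,\varepsilon_{t-d})$.

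We have $U_t=\rho\varepsilon_{t+1}+bU_{t+1}$. The standard Gaussian variable $w_{t+1}=b\varepsilon_{t+1}-\rho U_{t+1}$ is independent of $(U_t,(\varepsilon_s)_{s\le t})$, and hence of the past of the tuple. Moreover,

$$
\varepsilon_{t+1}=\rho U_t+bw_{t+1},\qquad U_{t+1}=bU_t-\rho w_{t+1}.
$$

Thus the tuple is stationary and Markov, and $\operatorname{var}(X_{1,t+1}|X_1^t,X_2^t)=\varphi_m(0)^2b^2$. Since $\varphi_m$ has no zeros in the closed disc, $\operatorname{var}(X_{1,t+1}|X_1^t)\to\varphi_m(0)^2$. It follows that $T_n/n\to\tau$.

*The reproduction.* Let $V$ be independent white Gaussian noise of variance $\delta$. Put $Y_{2,t}=0$ and

$$
Y_{1,t}=X_{1,t}-(q_m\varepsilon)_t-\mu^{-1/2}U_t+V_t=(f_m\varepsilon)_t+V_t,\qquad f_m=\varphi_m-q_m-k .
$$

This is a function of $(X_{1,t},X_{2,t},V_t)$, so (C) holds. By (III.9), its distortion is

$$
\|q_m\|^2+\|k\|^2+\delta\le1-\|\Gamma\|^2+\delta=:\Delta_1 .
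$$

By Szegő's theorem, its rate per unit time tends to $\frac12\int\log(1+|f_m|^2/\delta)$. By Lemma 3(a), the left side of (III.8) is at least

$$
\int\Big[\chi(|f_m+q_m+k+\Gamma|)-\frac12\log\Big(1+\frac{|f_m|^2}\delta\Big)\Big]-\frac{1+\delta}2. \tag{III.10}
$$

For fixed $\delta$, the integrand is bounded uniformly in $m$, however large $f_m$ is on small sets. Indeed, $\chi$ is 1-Lipschitz, the functions $q_m+k+\Gamma$ are uniformly bounded, and $\chi(r)-\frac12\log(1+r^2/\delta)$ is bounded on $[0,\infty)$.

Since $f_m\to0$ in measure, bounded convergence and (III.9) show that (III.10) tends to $\Psi(\tau)-\delta/2$. Take $\delta=\kappa$ and $m$ large.

(b) Put $\Gamma=\zeta^{-1}/\sqrt2$, and choose $\varphi_m\to\Gamma$ as in Lemma 3(b). With $U_t$ from (II.10), let

$$
X_{1,t}=(\varphi_m\varepsilon)_t,\qquad X_{2,t}=X_{1,t}-U_t/\sqrt2 .
$$

The variance $\operatorname{var}(X_{1,t+1}|X_1^t,X_2^t)$ is at least $\varphi_m(0)^2b^2$, its value given all $(\varepsilon_s,U_s)_{s\le t}$. It tends to this value, because $U_t$ is observed and $X_1^t$ predicts $X_{1,t+1}-\varphi_m(0)\varepsilon_{t+1}$ with vanishing error. So $T_n/n\to\tau$.

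Use $Y_1=Y_2=X_2+V$, which has distortions $(\frac12+\delta,\delta)$. As in Theorem 2(a), $R_{2|1}(\delta)\ge\frac n2\log\frac{b^2}{2\delta}$. By Lemma 3(a) and Szegő's theorem, the left side of (II.9) is at least

$$
\int\Big[\chi(|\varphi_m+\Gamma|)-\frac12\log\frac{2|\varphi_m-\rho\Gamma|^2+b^2+2\delta}{b^2}\Big]-\frac{1+\delta}2 .
$$

The integrand is again uniformly bounded. Letting $m\to\infty$ and then $\delta\to0$ gives $\frac12\log2-\frac12\log\frac{2-2\rho}{b^2}=\Phi(\tau)$. ∎

**Example 1.** The Gaussian assumption on the first process cannot be dropped from Theorem 1. Let $\xi,\varepsilon\in\mathbb R^p$ be standard Gaussian and let $B$ be a fair bit, all independent. For $n=2$, put

$$
X_{1,1}=\xi,\qquad X_{1,2}=B(\xi+\varepsilon),\qquad X_{2,1}=X_{2,2}=B .
$$

Then $T_2=\log2$ for every $p$. For $0<s\le1$, define

$$
\ell_0(s)=\tfrac12(s-\log s),\qquad\ell_1(s)=\ell_0(s)+\tfrac12\big(1+\log(1+s)\big).
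$$

Consider a reproduction of finite rate that is causal with respect to $X_1$ alone, and define $s$ by $I(\xi;Y_{1,1})=-\frac p2\log s$. Its first distortion is at least $ps$. Since $B$ is almost surely a function of $X_{1,2}$, its rate is at least

$$
I(\xi;Y_{1,1})+\tfrac12I(\xi+\varepsilon;Y_{1,2}|Y_{1,1},B=1).
$$

The conditional entropy power inequality gives $h(\xi+\varepsilon|Y_{1,1},B=1)\ge\frac p2\log(2\pi e(1+s))$. Every random vector $Z\in\mathbb R^p$ satisfies $h(Z)\le\frac p2\log2\pi+\frac12\mathbf E\|Z\|^2$. Hence the rate plus half the total distortion is at least $\frac p2\min(\ell_0+\ell_1)$.

A joint reproduction knows $B$ at time one and can choose $s$ accordingly. Using Gaussian test channels, with second distortion $1$ per coordinate when $B=1$, it makes the same sum at most $\frac p2(\min\ell_0+\min\ell_1)+\log2$.

The unique minimizers of $\ell_0$ and $\ell_1$ are $1$ and $(\sqrt5-1)/2$. Since they differ, there is an absolute constant $c>0$ such that, at the distortion of this joint reproduction,

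$$
R_1(\Delta_1)-R_{12}(\Delta_1,0)\ge cp-\log2 .
$$

In contrast, $N\Phi(T_2/N)=O(\sqrt p)$.

**Remark 2.** As $\tau\to0$, the worst-case saving per scalar sample has three different orders. It is asymptotic to $\pi^{-2}\tau\log^2(1/\tau)$ for jointly Gaussian tuples, and to $\sqrt{\tau/2}$ when only the first process is Gaussian. By Example 1, it stays bounded away from zero when the first process may be a mixture of two Gaussian laws.

## IV. Conclusions and Open Problems

For a nondegenerate Gaussian process with square-error fidelity, the transfer entropy from a second process limits how far the joint NRDF can fall below the marginal NRDF. The sharp limit is $\Phi$ for an arbitrary second process and $\Psi$ for a jointly Gaussian one. In both classes, $\Phi$ is the sharp correction to Gray's inequality.

Two problems remain open. The tuples in Theorem 4(a) have unrestricted state dimension, and the worst-case saving for a prescribed dimension is not determined here, even for two scalar processes. It is also unknown which non-Gaussian classes admit a bound that vanishes with $T_n/N$, uniformly in the horizon and dimension. Log-concave first processes are a natural case to examine.
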